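# The Worst-Case Prediction Time of Locally Growing Gaussian Process Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a learned model can run in real time depends on its slowest prediction. Locally growing trees of Gaussian processes (LoG-GPs) blend local models across overlapping splits, and their complexity guarantee assumes that the overlaps do not pile up. We show that they do pile up, and determine by how much. For random cuts of the longest side, with a relative overlap decaying like $\alpha$ over the typical depth, the average input activates order $(\ln N)^\alpha$ leaves after $N$ samples. The worst input activates asymptotically $\ln N/(\alpha-1-\ln\alpha)$ leaves for $\alpha<1$, $\frac12\ln N(\ln\ln N)^2$ for $\alpha=1$, and order $(\ln N)^\alpha$ for $\alpha>1$. The two limit constants are independent of the dimension, the leaf capacity and the input density. We then give a deterministic splitting rule whose weights have Lipschitz constants of optimal order and which activates $\mathcal O(\ln N)$ leaves at every input. A constant relative overlap needs polynomially many. A matching lower bound is proved.

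## 1. Introduction

A controller that learns online must evaluate its model within every sampling period. Local Gaussian process (GP) methods make this possible by distributing the data over small models (Nguyen-Tuong et al., 2009). The LoG-GP of Lederer et al. (2021) places these models at the leaves of a tree that grows with the data. Each split has a band in which both children are active, which keeps the prediction continuous. An input lying in many bands therefore requires many GP evaluations.

Lederer et al. obtain a prediction time of $\mathcal O_p(\log^2N)$ from their Assumption 3.2, by which an input lies in $\mathcal O(\log h)$ bands along any branch of depth $h$. They do not derive this property from a splitting rule. Their implementation lets the relative overlap decay inversely with the depth, and on one data set they observe fewer than 2 active leaves on average but 12 at most. Existing theory covers hard splits, where one leaf is active, and constant overlaps, whose cost is polynomial (Dasgupta & Sinha, 2015). To our knowledge, it does not address the worst input under a decaying overlap.

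We answer this question with a limit law that has a phase transition. The assumption above fails, yet below the transition the worst prediction takes time of order exactly $\log^2N$. Above the transition it takes longer. The sharp law is proved for cuts defined through the cell of a leaf. For cuts defined through its samples, we prove a polylogarithmic upper bound only. Finally, we show that the overlap need not decay with the depth. It suffices to make each band proportional to the weight of its node and to pack competing bands side by side.

Section 2 states the problem. Section 3 analyzes randomly split trees, and Section 4 presents the new rule with its lower bounds. Related work and all proofs are in the appendix.

## 2. Problem Set-up and Objective

We consider binary LoG-GPs on $\mathbb X=(0,1)^d$. Every node $v$ has a weight $\omega_v:\mathbb X\to[0,1]$, which equals one at the root. Its *cell* $C_v=\{\omega_v>0\}$ is a box with longest side $\ell_v$. A split with coordinate $j$, threshold $s$ and overlap $o_v>0$ gives the children the weights $p\,\omega_v$ and $(1-p)\omega_v$, where
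$$p(x)=\min\Big\{1,\max\Big\{0,\tfrac12+\tfrac{x_j-s}{o_v}\Big\}\Big\}.$$
Both children are active on the *band* $B_v=\{x\in C_v:|x_j-s|<o_v/2\}$.

Samples are routed randomly with probabilities $p$ and $1-p$. A leaf is split whenever it holds more than $\bar N\ge2$ samples, and splits are never revised. The prediction is $\sum_m\omega_m(x)\mu_m(x)$, where $\mu_m$ is the GP mean of leaf $m$.

Let $Z_N(x)$ be the number of leaves, and $T_N(x)$ the number of nodes, whose cell contains $x$ after $N$ samples. For fixed $\bar N$, a prediction takes time $\Theta(T_N(x))$. Our objective is to determine
$$Z_N^*=\max_xZ_N(x),\qquad \bar Z_N=\int_{\mathbb X}Z_N(x)\,dx,\qquad T_N^*=\max_xT_N(x).$$

Fix $\gamma\in(0,1/3]$. We call a tree *balanced* if every split cuts a longest side at a relative position $\xi_v\in[\gamma,1-\gamma]$, with relative overlap $\theta_v=o_v/\ell_v\le\gamma/2$. Then
$$Z_N(x)=1+\#\{v\text{ inner}:x\in B_v\},\qquad \bar Z_N=1+\sum_{v\text{ inner}}\theta_v\operatorname{vol}(C_v).\tag{1}$$
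A tree is *complete to depth $h$* if it has no leaf of smaller depth.

**Assumption 2.1.** *The inputs are i.i.d. with a density $q$ satisfying $0<q_-\le q\le q_+<\infty$ on $\mathbb X$.*

Under this assumption, a balanced tree has height $\mathcal O(\ln N)$ and is complete to depth $\Omega(\ln N)$ with probability tending to one (Lemma B.2). Throughout, $c,C>0$ denote constants that may depend on the fixed model parameters, including $d$. They do not depend on $N$, $h$ or the parameter $S$ of Section 4.

## 3. Active Leaves of Randomly Split Trees

### 3.1. Nested Overlaps

Cells eventually become smaller than the bands of their ancestors, so new bands must form inside old ones.

**Proposition 3.1.** *Let a balanced tree be complete to depth $h$, with $\theta_v\ge\theta$ at all depths below $h$. Then some input lies in at least $ch/\ln(1/\theta)$ bands of a single branch.*

For overlaps of order $1/h$, this gives $ch/\ln h$ bands. Assumption 3.2 of Lederer et al. thus cannot hold for all inputs. Their counting argument, which is exponential in the number of bands per branch, then gives no bound below $N^{c/\ln\ln N}$.

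### 3.2. Limit Law for the Worst Input

Lederer et al. cut the coordinate of largest sample spread at the sample mean. We first study the geometric counterpart of this rule. Define the *level* of a node as $t_v=d\ln(1/\ell_v)$.

**Assumption 3.1.** *The tree is balanced, and the $\xi_v$ are i.i.d. and independent of the data. Their density $g$ is Lipschitz on $\mathbb R$ and positive on $[1/3,2/3]$. With $H=\mathbb E[-\xi\ln\xi-(1-\xi)\ln(1-\xi)]$ and $\alpha>0$, the relative overlaps are*
$$\theta_v=\min\{\gamma/2,\ \alpha H/t_v\}.$$

A typical branch reaches level $t$ at depth about $t/H$, so $\theta_v$ is $\alpha$ over the typical depth.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, $\bar Z_N=\Theta_p((\ln N)^\alpha)$ and*
$$Z_N^*=\begin{cases}(1+o_p(1))\,\dfrac{\ln N}{\alpha-1-\ln\alpha}&\text{if }\alpha<1,\\[2mm](1+o_p(1))\,\tfrac12\ln N\,(\ln\ln N)^2&\text{if }\alpha=1,\\[1mm]\Theta_p\big((\ln N)^\alpha\big)&\text{if }\alpha>1.\end{cases}$$
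*In all three cases, $T_N^*=\Theta_p(Z_N^*\ln N)$.*

For $\alpha<1$, decreasing $\alpha$ improves the exponent of the average but only the constant of the worst case.

The following intuition explains this constant. A set of $\zeta t$ active nodes at level $t$ produces new ones at Poisson rate $\alpha\zeta$. Keeping pace with $t$ requires rate $\zeta$, which has large deviation cost $\zeta(\alpha-1-\ln\alpha)$ per unit level. The choice of the input pays for one unit of cost per unit level, and the tree ends near level $\ln N$.

**Remark 3.1.** *Suppose instead that $\theta_v=\min\{\gamma/2,\alpha/(h_v+10)\}$, where $h_v$ is the actual depth. The upper bound of Lemma B.4 then holds with $\alpha\ln(1/\gamma)/H$ in place of $\alpha$, and its lower bound holds with some positive constant. If $\alpha\ln(1/\gamma)<H$, the same proof gives $Z_N^*=\Theta_p(\ln N)$ and $T_N^*=\Theta_p(\ln^2N)$.*

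### 3.3. Splits Computed from the Samples

The sample-based rule need not produce a balanced tree, and children inherit the samples that determined their parent's split. The upper bound argument survives with a cruder exponent.

**Theorem 3.2.** *Let Assumption 2.1 hold. Suppose a node of depth $h$ cuts the coordinate in which its first $\bar N$ samples have the largest spread, at their mean, with an overlap of at most $\min\{\alpha/h,\,2/(3\bar N)\}$ times that spread. Then the height is $\mathcal O_p(\ln N)$ and*
$$Z_N^*=\mathcal O_p\big(\ln N+(\ln N)^{\kappa\alpha}\big),$$
*where $\kappa$ depends only on $d$, $\bar N$ and $q_+/q_-$.*

The schedule (68) of Lederer et al. obeys the first overlap bound, and it obeys the second from a fixed depth on. With that cap imposed, all predictions take polylogarithmic time, without their Assumptions 3.1 and 3.2. Our $\kappa$ is too large to certify the exponent two at their parameter values.

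## 4. Smooth Predictions with Deterministic Cost

### 4.1. The Price of Smoothness

Narrow bands produce steep predictions. We call a tree *$S$-smooth* if every $\omega_v$ has Lipschitz constant at most $S/\ell_v$. A bounded $S$ is the natural optimum, since a weight of order one must decay to zero within its cell.

Assumption 3.1 yields $S=\mathcal O(\ln N)$. A constant relative overlap $\theta$ yields $S=\mathcal O(1)$. However, every split then multiplies the covered volume by $1+\theta$, so $\bar Z_N\ge N^{c\theta}$. The unavoidable price is much smaller.

**Theorem 4.1.** *Let $S\ge3$. Every balanced $S$-smooth tree that is complete to depth $h\geq1$ satisfies*
$$\bar Z_N\ge1+\frac{ch}{S},\qquad Z_N^*\ge\frac{ch}{\ln(Sh)}.$$

### 4.2. Packed Overlaps

A node of small weight can afford a narrow band. Since weights sum to one, bands proportional to the weights also fit side by side into a short interval. Algorithm 1 uses both observations.

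**Algorithm 1** Splitting a leaf $v$ with packed overlaps

```
j ← coordinate of a longest side of C_v
a ← the power of two with ℓ_v/12 < a ≤ ℓ_v/6
D ← the dyadic cube of side a containing the center of C_v
x* ← center of D
if pointer[D,j] is undefined then pointer[D,j] ← x*_j − a/(2S)
o ← a·ω_v(x*)/(2S)
s ← pointer[D,j] + o/2
pointer[D,j] ← pointer[D,j] + o
split v with coordinate j, threshold s and overlap o
```

With the pointers kept in a search tree, a split at depth $h$ needs $\mathcal O(h+\log N)$ additional operations.

**Theorem 4.2.** *For $S\ge3$ and every input stream, Algorithm 1 produces a balanced $CS$-smooth tree. If its height is $h$, then*
$$\bar Z_N\le1+\frac{Ch}{S},\qquad Z_N^*\le C\Big(1+\frac{h}{\ln S}\Big).$$
*Moreover, $\sum_{m\text{ leaf}}\|\nabla\omega_m(x)\|\le CS/\ell(x)$ almost everywhere, where $\ell(x)=\min\{\ell_v:x\in C_v\}$.*

The height is $\mathcal O(\ln N)$ whenever the inputs are polynomially separated, however they are generated. The choice $S=3$ then gives optimal smoothness with $T_N^*=\mathcal O(\ln^2N)$. For a known horizon, $S=\ln N$ matches the smoothness bound of Assumption 3.1, while $\bar Z_N=\mathcal O(1)$ and $T_N^*=\mathcal O(\ln^2N/\ln\ln N)$.

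Under Assumption 2.1, Theorem 4.1 shows that the order of $\bar Z_N$ is optimal for every $S$. The order of $Z_N^*$ is optimal for bounded $S$ and for $S\ge(\ln N)^{c}$. Between these ranges, a gap of at most a factor $\ln\ln N$ remains.

## 5. Conclusion

The overlaps of a locally growing tree accumulate at exceptional inputs. For random cuts of the longest side, this accumulation follows an explicit law with a transition at $\alpha=1$. Packing bands in proportion to the node weights reconciles optimal smoothness with logarithmically many active leaves. The results are asymptotic in fixed dimension, and the sharp law for sample-based splits remains open.

## A. Related Work

### A.1. Trees with Hard and Overlapping Splits

Overlapping cells appear in spill trees (Liu et al., 2004), whose polynomial overhead at constant overlap is quantified by Dasgupta & Sinha (2015). Hazimeh et al. (2020) use saturating gates to reduce the number of reachable leaves in soft decision trees. Depths of random split trees are treated by Devroye (1998), and cuts of the longest side by Devroye et al. (2000). Recent analyses of search cost and cell shape (Bazzani & Dasgupta, 2026; Bettinger et al., 2026) concern hard partitions.

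### A.2. Extremes of Random Coverings

The closest probabilistic work we know is that of Barral & Fan (2005) on points covered unusually often by independent random arcs. Our bands are not independent: each one duplicates the process that generates later bands. This reinforcement causes the phase transition.

Pairing a union bound with an embedded branching process is the classical method for extremes of trees (Biggins, 1976; Devroye, 1986). Lemma B.3 uses the regeneration idea of Athreya & Ney (1978).

## B. Proofs and Other Theoretical Results

Distances are measured in the maximum norm, and "w.h.p." means with probability tending to one.

### B.1. Geometry of the Tree

In a balanced tree, a cut multiplies a longest side by a factor in $[\gamma,1-\gamma/2]$. Hence all sides of $C_v$ are at least $\gamma\ell_v$, and $t_v\le h_v\ln(1/\gamma)$. A branch has at most $C(1+L)$ nodes with levels in an interval of length $L$.

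The *generation* $\mathcal G_t$ consists of the first node of level at least $t$ on each branch. Its weights sum to one, and its cells have sides in $[\gamma e^{-t/d},e^{-t/d}]$. The *mass* of a node is $\int q\,\omega_v$.

**Lemma B.1.** *Suppose every band $B_v$ has distance at least $o_v$ from the two faces of $C_v$ parallel to it. Write $\omega_v(x)=\prod_j\omega_{v,j}(x_j)$, and let $u_j\in(0,1)$ be the relative position of $x_j$ in $C_v$. Then*
$$\omega_{v,j}(x_j)\ge\min\{u_j,1-u_j\}^2\sup\omega_{v,j}.$$
*Consequently $\int\omega_v\ge12^{-d}\operatorname{vol}(C_v)\sup\omega_v$. Under the density proportional to $q\,\omega_v$, each $u_j$ has density at most $12q_+/q_-$.*

*Proof.* In order of depth, the increasing factors of $\omega_{v,j}$ are $\min\{1,(x-a_i)/o_i\}$ with $a_i\ge a_{i-1}+o_i$. The last $a_i$ is the left end $a$ of the cell. If factor $i$ is below one, then $x-a_i<o_i$, so $x-a_{i'}\ge2(x-a_i)$ for all $i'<i$. Summing a geometric series gives $(\ln\omega_{v,j})'\le2/(x-a)$.

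Integration yields $\omega_{v,j}(x)\ge u_j^2\,\omega_{v,j}(x')$ for $x'>x$, and the case $x'<x$ is symmetric. The consequences follow from $\int_0^1\min\{u,1-u\}^2du=1/12$. □

Balanced trees satisfy the hypothesis. Each child receives the full weight of its parent on a slab of relative width $\gamma/2$, so it has at least a fraction $c$ of the parent's mass.

**Lemma B.2.** *Let Assumption 2.1 hold and fix $\epsilon\in(0,1)$. W.h.p., a balanced tree has height at most $C\ln N$ and no leaf of mass at least $N^{-1+\epsilon}$. In particular, it is complete to depth $c\ln N$.*

*Proof.* W.h.p. all samples are $N^{-3}$ apart. The cell of an inner node contains two samples, which bounds its level and hence its depth.

Call a node heavy if its mass is at least $N^{-1+\epsilon}$. Heavy nodes have depth below $C\ln N$, and at most $N$ leaves are heavy at any time. Divide the stream into $\lceil C\ln N\rceil$ equal rounds. By Chernoff's bound, w.h.p. each round splits all leaves that were heavy at its start. The smallest depth of a heavy leaf thus increases in every round, and none remains at the end. □

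*Proof of Proposition 3.1.* The band of $v$ contains a cube of side $\theta\ell_v$. Following the center of this cube for $C\ln(1/\theta)$ steps leads to a descendant whose cell lies in $B_v$. Starting from the root and repeating gives $ch/\ln(1/\theta)$ nested bands. □

### B.2. The Probability of Meeting a Band

In B.2–B.5, Assumptions 2.1 and 3.1 hold. We draw all $\xi_v$ in advance, so the tree after $N$ samples is part of one infinite tree.

We first follow a point through hard cuts in one coordinate. Start from $(u_0,l_0)=(u,1)$. In each step draw $\xi\sim g$, and move to $(u/\xi,\ \xi l)$ if $\xi>u$ and to $((u-\xi)/(1-\xi),\ (1-\xi)l)$ otherwise. Define
$$R(u,L)=\mathbb E\sum_{n:\,l_n>e^{-L}}g(u_n),\qquad V(u)=-\ln\min\{u,1-u\}.$$

**Lemma B.3.** *For $L\ge0$, we have $L/H-CV(u)\le R(u,L)\le L/H+C$.*

*Proof.* If $u_0$ is uniform, then $u_n$ is uniform and independent of $l_n$. Moreover, $-\ln l_n$ is a random walk with bounded positive steps of mean $H$. Wald's identity gives $\int_0^1R(u,L)\,du=L/H+\mathcal O(1)$.

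We construct a regeneration time from three observations.

1. From any $u$, the chain enters $[\gamma^2,1-\gamma^2]$ within $CV(u)$ steps.
2. For $u<0.35$, a cut in $[0.54,0.57]$ multiplies $u$ by at least $1.75$ without exceeding $0.65$. The case $u>0.65$ is symmetric.
3. From $[0.35,0.65]$, the next state has density at least $c$ on $[0.98,0.99]$.

Thus an attempt of bounded length, started in $[\gamma^2,1-\gamma^2]$, ends with probability at least $c$ in a state drawn from the uniform law $\nu$ on $[0.98,0.99]$. Since $g$ is bounded, $\mathbb E[V(u_{n+1})\mid u_n]\le V(u_n)+C$. The expected time between attempts is therefore bounded. We obtain a randomized stopping time $\tau$ with $u_\tau\sim\nu$ and $\mathbb E\tau\le CV(u)$.

Now $-\ln l_\tau\le C\tau$, and $0\le R(u,L+a)-R(u,L)\le C(1+a)$ for $a\ge0$. The Markov property gives
$$\Big|R(u,L)-\int R(\cdot,L)\,d\nu\Big|\le CV(u).$$
Integrating over $u$ identifies the second term as $L/H+\mathcal O(1)$. The upper bound is uniform in $u$ because $g(u_n)=0$ until the chain enters $[\gamma,1-\gamma]$. □

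**Lemma B.4.** *Let $t$ be large, $L=t^{1/3}$, $v\in\mathcal G_t$ and $x\in C_v$. Let $\pi$ be the conditional probability that $x$ lies in a band of level below $t+L$ in the subtree of $v$. Then*
$$\pi\le\frac{\alpha L}{t}(1+t^{-1/4}),$$
*even if the bands are widened by a factor $1+\mathcal O(1/t)$. If $x$ has distance at least $t^{-10}e^{-t/d}$ from $\partial C_v$, then also $\pi\ge\frac{\alpha L}{t}(1-t^{-1/4})$.*

*Proof.* Follow $x$ until its first hit or until level $t+L$. This takes at most $CL$ steps. At relative position $u$ in the cut coordinate, a hit has probability $\theta g(u)+\mathcal O(t^{-2})$, where $\theta=(\alpha H/t)(1+\mathcal O(L/t))$.

Without a hit, the new end of the side is $\xi\pm\theta/2$. Its sub-probability density is within $\mathcal O(1/t)$ of $g$ in $L^1$. We can therefore couple the coordinates with $d$ copies of the hard chain, so that a hit or a disagreement has total probability $\mathcal O(L/t)$.

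Each side is cut until its length is at most $e^{-(t+L)/d}$. Summing the conditional hit probabilities gives
$$\pi=\frac{\alpha H}{t}\Big(\sum_{j=1}^dR\big(u_j,\,L/d+\mathcal O(1)\big)+\mathcal O(L^2/t)\Big).$$
Lemma B.3 completes the proof, since $V(u_j)=\mathcal O(\ln t)$ in the second case. □

### B.3. Upper Bounds in Theorem 3.1

**Lemma B.5.** *Let $\lambda_i,p_i>0$ and $A\ge0$. For a sequence $Y_i$, define*
$$F_n=\sum_{i<n}\big[\lambda_i(Y_{i+1}-Y_i)-(e^{\lambda_i}-1)p_iY_i\big],\qquad G_n=\prod_{i<n}\Big(1+p_i\frac{e^{\lambda_i}-1}{\lambda_i}\Big).$$
*If $F_n\le A+\sum_{i<n}E_i$ for all $n$, and $\lambda_iG_{i+1}$ is nondecreasing, then*
$$Y_n\le G_n\Big(Y_0+\frac A{\lambda_0}+\sum_{i<n}\frac{E_i}{\lambda_iG_{i+1}}\Big).$$

*Proof.* The definitions give $Y_n/G_n=Y_0+\sum_{i<n}(F_{i+1}-F_i)/(\lambda_iG_{i+1})$. After summation by parts, all $F_i$ with $i\geq 1$ have nonnegative coefficients and can be replaced by their bounds. □

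**Exponential moments.** Fix a large $t_0$, and set $L_i=t_i^{1/3}$ and $t_{i+1}=t_i+L_i$. Let $Q_i(x)$ be the largest dyadic cube containing $x$ with side at most $t_i^{-3}e^{-t_i/d}$. Let $Y_i(x)$ count the nodes of $\mathcal G_{t_i}$ whose cell meets $Q_i(x)$.

Call a node with level in $[t_i,t_{i+1})$ a *fork* if both of its children meet $Q_{i+1}(x)$. Then $Y_{i+1}-Y_i$ is at most the number of forks.

Starting from any node, a fork occurs with probability at most $\bar\pi=CL_i/t_i$. For bounded $\lambda>0$, put $\psi=1+2\bar\pi(e^\lambda-1)$. Then
$$e^\lambda\psi^2-1\le(e^\lambda-1)(1+C\bar\pi)\le2(e^\lambda-1).$$
Conditioning on the first fork and inducting on the remaining depth shows that the number $k$ of forks in any subtree satisfies $\mathbb Ee^{\lambda k}\le1+\bar\pi(e^\lambda\psi^2-1)\le\psi$.

For $v\in\mathcal G_{t_i}$, the probability of a first fork is bounded more precisely by Lemma B.4, applied to a point of $C_v\cap Q_{i+1}(x)$ with widened bands. The subtrees of these nodes are conditionally independent, so
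$$\mathbb E\big[e^{\lambda(Y_{i+1}-Y_i)}\,\big|\,\text{cuts of level}<t_i\big]\le e^{(e^\lambda-1)p_iY_i},\qquad p_i=\frac{\alpha L_i}{t_i}\big(1+2t_i^{-1/4}\big).$$

**All inputs simultaneously.** It follows that $\mathbb Ee^{F_n(x)}\le1$. The variable $F_n(x)$ depends on $x$ only through $Q_n(x)$, which takes at most $Ct_n^{3d}e^{t_n}$ values. Hence
$$P\Big(\max_xF_n(x)>t_n+(3d+2)\ln t_n\Big)\le Ct_n^{-2}.$$
Fix $\epsilon\in(0,1)$. By Borel–Cantelli, Lemma B.5 applies to all $x$ with $E_i=(1+\epsilon)L_i$ and one almost surely finite $A$. We choose $\lambda_i$ as follows, where $K$ denotes a positive constant and $\rho=(1-\alpha)/\ln(1/\alpha)<1$.

| Case | $\lambda_i$ | $G_n\sim$ | Bound on $\max_xY_n(x)$ |
|---|---|---|---|
| $\alpha<1$ | $\ln(1/\alpha)$ | $Kt_n^{\rho}$ | $(1+\epsilon+o(1))\,t_n/(\alpha-1-\ln\alpha)$ |
| $\alpha=1$ | $2/\ln t_i$ | $Kt_n\ln t_n$ | $(1+\epsilon+o(1))\,\frac12t_n\ln^2t_n$ |
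| $\alpha>1$ | $1/\ln^2t_i$ | $Kt_n^\alpha$ | $\mathcal O(t_n^\alpha)$ |

The last two columns follow by comparing sums with integrals. In each case $\lambda_iG_{i+1}$ is increasing when $t_0$ is large.

**The finite tree.** Take the first $t_n\ge(1+\epsilon)\ln N$. By (1), it remains to show that only $o(\ln N)$ inner nodes of level at least $t_n$ have $x$ in their band.

A union bound over a grid shows that w.h.p. every cube of side $2e^{-t_n/d}$ contains at most $C/\epsilon$ samples. Each of the nodes in question has received a sample from the cube centered at $x$. These nodes therefore lie on at most $C/\epsilon$ branches, each of depth at most $h=C\ln N$.

Fix a branch and a cube of side $\gamma^h/h$. At each depth in $[\sqrt h,h]$, the band meets the cube with conditional probability at most $C/\sqrt h$. There are $e^{\mathcal O(h)}$ choices of a branch, a grid cube and a set of depths. Hence w.h.p. no input lies in more than $Ch/\ln h=o(\ln N)$ bands of any branch. Letting $\epsilon\to0$ proves the upper bounds on $Z_N^*$. □

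### B.4. Lower Bounds in Theorem 3.1 for $\alpha\le1$

**Target counts.** Fix $\epsilon\in(0,1)$ and put $T=(1-\epsilon)\ln N$. Let $I(k,m)=k\ln(k/m)-k+m$ for $k\ge m$, and $I(k,m)=0$ otherwise. We define a target $y$ on $[t_0,T]$.

- For $\alpha<1$, fix $b>1$ and set $y(t)=\zeta T(t/T)^b$ with $\zeta=(1-\epsilon)/I(b,\alpha)$. Define $t_0$ by $y(t_0)=1$.
- For $\alpha=1$, set $t_0=\ln T$ and $y(t)=1+\frac{1-\epsilon}2t\ln^2(t/t_0)$.

In both cases $t_0\to\infty$, $t_0=o(T)$ and $I(y',\alpha y/t)\le1-\epsilon$. The second case uses $I(k,m)\le(k-m)_+^2/(2m)$.

Define $t_i$ and $L_i$ by the recursion of B.3, and put
$$z_i=\lceil y(t_i)\rceil,\qquad k_i=z_{i+1}-z_i,\qquad \pi_i=\frac{\alpha L_i}{t_i}\big(1-2t_i^{-1/4}\big).$$
We have $y\le Ct\ln^2t$ and $y'\le C(y/t+\sqrt{y/t})$. Thus $k_i\le1+o(\sqrt{z_i})$, so $k_i\le z_i$ and $k_i^2/z_i=\mathcal O(1)$.

Moreover, $k_i\le y'(t_i)L_i+\mathcal O(1)$. The additive error changes $I$ by $\mathcal O(\ln t_i)$, and the factor $1-2t_i^{-1/4}$ changes it by $\mathcal O(k_it_i^{-1/4})$. Both changes are $o(L_i)$. Since $I$ is homogeneous, uniformly in $i$,
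$$I(k_i,z_i\pi_i)\le(1-\epsilon+o(1))L_i.\tag{2}$$

**Good points.** Let $r_i=t_i^{-10}e^{-t_i/d}$, $w_0=e^{-Ct_0}$ and $w_{i+1}=w_it_i^{-10}$. Call $x$ *$i$-good* if at least $z_i$ nodes of $\mathcal G_{t_i}$ have weight at least $w_i$ on the cube of radius $2r_i$ around $x$.

Every $x\in[1/4,3/4]^d$ is $0$-good. Indeed, always follow the child with larger weight at $x$. Each factor is at least $1/2$ at $x$, and at least $1/4$ within distance $2r_0$, because the overlaps exceed $ce^{-t_0/d}/t_0$.

Given an $i$-good point, consider a grid of spacing $2e^{-t_{i+1}/d}$ within distance $r_i$ of it. The grid has $e^{L_i-\mathcal O(\ln t_i)}\le e^{L_i}$ points. Fix a grid point $x$ and one of the $z_i$ nodes.

Call this node *regular* if, in its subtree and at levels below $t_{i+1}$, the point $x$ lies in at most two bands, and no node $u$ containing $x$ has a band edge within $t_i^{-5}\ell_u$ of $x$. Regularity fails with probability $\mathcal O(\bar\pi^3+L_it_i^{-5})=\mathcal O(t_i^{-2})$. By Lemma B.4, the node is regular and has a hit with probability at least $\pi_i$.

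For a regular node, all descendants in $\mathcal G_{t_{i+1}}$ that contain $x$ have weight at least $w_{i+1}$ within distance $2r_{i+1}$ of $x$. So $x$ is $(i+1)$-good if all $z_i$ nodes are regular and at least $k_i$ have a hit. By independence and $z_it_i^{-2}\to0$, this has probability at least
$$\tfrac12P\big(\mathrm{Bin}(z_i,\pi_i)\ge k_i\big)\ge\frac{\exp\big(-I(k_i,z_i\pi_i)-k_i^2/z_i\big)}{2(z_i+1)}.$$
For $k\le z\pi$, this inequality holds because the binomial median is at least $\lfloor z\pi\rfloor$. Otherwise it follows from the standard bound $P(\mathrm{Bin}(z,\pi)=k)\ge e^{-z\,\mathrm{KL}(k/z\|\pi)}/(z+1)$ and from $z\,\mathrm{KL}(k/z\|\pi)\le I(k,z\pi)+k^2/z$.

By (2), the expected number of good grid points is at least $e^{\epsilon L_i/2}$.

**Survival.** We maintain at least $e^{\epsilon t_i/3}$ points that are $i$-good and have mutual distances at least $2e^{-t_i/d}$. A grid provides them for $i=0$.

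The surrounding grids of different points meet disjoint sets of nodes of $\mathcal G_{t_i}$. Their numbers of good points are thus conditionally independent, and each is at most $e^{L_i}$. By Chebyshev's inequality, the total exceeds half its mean except with probability $4e^{L_i-\epsilon t_i/3}$. The new points are then sufficiently numerous and separated. The failure probabilities sum to $o(1)$.

Hence w.h.p. there are $i$-good points for every $t_i\le T$. The associated nodes have mass at least
$$cw_ir_i^d\geq e^{-t_i-o(T)},\tag{3}$$
because $\ln(1/w_i)=\mathcal O(t_0+T^{2/3}\ln T)$. By Lemma B.2, they belong to the finite tree, and each contributes a distinct active leaf. Therefore $Z_N^*\ge(1-o(1))y(T)$. Letting $\epsilon\to0$ and $b\to1$ gives the stated constants. □

### B.5. Remaining Claims of Theorem 3.1

Let $\Sigma_t=\sum_{v\in\mathcal G_t}\operatorname{vol}(C_v)$. Draw a branch $v_0,v_1,\dots$ by choosing children in proportion to their volume. Given the tree, $\Sigma_t$ is the expectation of $\prod_{t_{v_n}<t}(1+\theta_{v_n})$.

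Under the joint law of tree and branch, $A_n=-\ln\operatorname{vol}(C_{v_n})=t_{v_n}+\mathcal O(1)$ has increments in $[c,C]$ with conditional mean $H+\mathcal O(1/n)$. Consequently,
$$\ln(1+\theta_{v_n})=\alpha\ln(A_{n+1}/A_n)+D_n+\mathcal O(n^{-2}),$$
where the $D_n$ are martingale differences of size $\mathcal O(1/n)$. By the maximal Azuma inequality, the supremum of their absolute partial sums has all exponential moments. Thus $\mathbb E\Sigma_t\le Ct^\alpha$, and Jensen's inequality gives $\mathbb E\Sigma_t^{-1}\le Ct^{-\alpha}$.

By (1) and Lemma B.2, w.h.p. $\Sigma_{c\ln N}\le\bar Z_N\le\Sigma_{C\ln N}$. This proves the claim for $\bar Z_N$, and with it the lower bound on $Z_N^*$ for $\alpha>1$.

The height bound gives $T_N^*\le CZ_N^*\ln N$. For the converse, take a good point of level about $T/2$ if $\alpha\le1$. If $\alpha>1$, take a point in at least $\Sigma_t$ cells of $\mathcal G_t$, where $t=c\ln N$ with $c$ small.

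In either case, the point lies in $\Theta_p(Z_N^*)$ nodes of one generation, each of mass at least $N^{-2/3}$. This follows from (3) and from the mass fraction of children, respectively. By Lemma B.2, the tree is complete for another $c\ln N$ steps below each of these nodes. □

### B.6. Proof of Theorem 3.2

The mean has distance at least $1/\bar N$ times the spread from both extreme samples. The overlap bound therefore implies the hypothesis of Lemma B.1. It also ensures that each child inherits at most $\bar N-1$ of the $\bar N$ samples that define the split.

Extend the stream indefinitely. Given a split, the later samples form independent i.i.d. streams for the two children. Hence the $\bar N$-th sample of each node $v$ is fresh, with density proportional to $q\,\omega_v$. Conditioning on the other samples and using Lemma B.1, we obtain for every interval $J$
$$P(v\text{ cuts coordinate }j\text{ with }\xi_v\in J\mid\text{smaller depths})\le12\bar N(q_+/q_-)|J|.\tag{4}$$

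Put $\chi_v=\min\{\xi_v,1-\xi_v\}$. Each child keeps at least a fraction $\chi_v$ of the side and a fraction $c\chi_v^3$ of the mass. By (4), conditionally on the smaller depths, $\mathbb E\chi_v^{-1/2}\le C$ and $P(\chi_v\le\eta)\le C\eta$. Union bounds over the $2^h$ branches give two facts.

1. For large $K$, all sides at every depth $h$ are at least $e^{-Kh}$, with probability arbitrarily close to one.
2. Except with probability $4^h(C\eta)^{h/2}$, at least half of the first $h$ cuts on every branch have $\chi_v>\eta$. For small $\eta$, all masses at depth $h$ are then at most $e^{-ch}$.

At any time at most $N$ nodes are waiting for their $\bar N$-th sample. The probability that one of the $N$ samples arrives at such a node of mass at most $N^{-3}$ is at most $1/N$. Together with the second fact, this bounds the height.

Now repeat the union bound of B.3, with one depth per stage and cubes of side about $h^{-2}e^{-Kh}$. Discard the subtrees of nodes that violate the first fact. By (4), the remaining nodes fork independently with probability at most $p_h=\kappa_0\alpha/h+Ch^{-2}$, where $\kappa_0=12d\bar Nq_+/q_-$.

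Lemma B.5 applies with $\lambda_h=1$, $E_h=dK+1$ and $G_h=\Theta(h^{\rho})$, where $\rho=(e-1)\kappa_0\alpha$. It gives $\max_xY_h(x)=\mathcal O_p(h+h^{2\rho})$. The claim follows with $\kappa=2(e-1)\kappa_0$. □

### B.7. Smoothness and Packed Overlaps

*Proof of Theorem 4.1.* Cross the band of an inner node $v$ along the central axis of its cell. By Lemma B.1, the weight of one child rises from zero to at least $c\sup\omega_v$. Smoothness therefore forces
$$\theta_v\ge c\sup\omega_v/S.\tag{5}$$
Hence $\theta_v\operatorname{vol}(C_v)\ge(c/S)\int\omega_v$. The weights at each depth below $h$ sum to one, so (1) gives the first bound.

For the second bound, we may assume $Z_N^*\le h$. Given a cube of side $r$, choose $t$ with $e^{-t/d}=r/2$. As long as $t\le ch$, the generation $\mathcal G_t$ consists of inner nodes. At most $h$ of them contain the center of the cube, so one has weight at least $1/h$ there.

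The cell of this node lies in the cube. By (5), its band contains a cube of side $cr/(Sh)$. Starting from $\mathbb X$ and repeating gives $ch/\ln(Sh)$ nested bands. □

*Proof of Theorem 4.2.* We verify the geometry by induction over the splits. A cut in the middle third multiplies a side by at most $2/3$, and $(2/3)^2<1/2$. So at most two nodes on any branch use the same pointer. The weights at $x^*$ of all nodes using it thus sum to at most two, and their overlaps sum to at most $a/S$.

Their bands are therefore disjoint and lie in the *zone* $|x_j-x_j^*|\le a/(2S)$. Since $a\le\ell_v/6$, this zone lies in the middle third of the side, so the tree is balanced with $\gamma=1/3$.

All sides of $C_v$ are at least $\ell_v/3$, so $x^*$ has relative coordinates in $[1/4,3/4]$. Lemma B.1 gives
$$16^{-d}\sup\omega_v\le\omega_v(x^*)\le\sup\omega_v.\tag{6}$$
It also gives $\theta_v\operatorname{vol}(C_v)\le(C/S)\int\omega_v$, and the bound on $\bar Z_N$ follows from (1).

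If $x\in B_v$, the cube $D$ lies within distance $6a$ of $x$. For each size $a$, only $C$ pointers are therefore relevant, and each contributes at most one band containing $x$.

The centers of dyadic intervals of lengths $a>a'$ are at least $a'/2$ apart. Their zones can thus share a point only if $a\ge(S-1)a'$. All sizes lie between $3^{-h}/12$ and $1/6$, so at most $C(1+h/\ln S)$ sizes contribute in each coordinate. This proves the bound on $Z_N^*$.

Finally, the product rule gives, almost everywhere,
$$\|\nabla\omega_v\|\le\sum_{u\text{ ancestor of }v}\frac{\sup\omega_u}{o_u},\qquad\sum_{m\text{ leaf}}\|\nabla\omega_m(x)\|\le2\sum_{u:\,x\in B_u}\frac{\omega_u(x)}{o_u}.$$
By (6), each term is at most $CS/\ell_u$. Each sum has at most $C$ terms of every dyadic size. Summing the geometric series proves both smoothness claims. □
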